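# On the Statistical Advantage of Adam over Rotation-Equivariant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam depends on the choice of coordinates, while stochastic gradient descent (SGD) does not. It has been unclear whether this dependence can reduce the number of samples needed to learn a feature from isotropic data. We show that it can, by a polynomial factor of arbitrarily high degree. Consider a Gaussian single-index model in dimension $d$ with generative exponent $k\ge3$, whose direction has effective sparsity $s$. Unmodified one-pass Adam, training one suitably initialized neuron on the squared loss, recovers the direction from $\tilde O(ds^{k-2})$ samples, and this is tight over the standard range of learning rates. Over the same range, SGD and randomly rotated Adam need $\tilde\Omega(d^{k-1})$ samples. For $s\ll\sqrt d$, Adam also passes the $d^{k/2}$ computational barrier that all rotation-equivariant methods face.

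## 1 Introduction

Adaptive gradient methods are the default choice for training neural networks, and part of their success is tied to the coordinate system. Adam becomes markedly worse when it is run in a randomly rotated basis [Maes et al., 2024; Xie et al., 2025]. SGD is indifferent to rotations, and this symmetry has a known price: an equivariant method finds a sparse target exactly as hard as a dense one [Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022]. Adam escapes that argument, but it does not follow that Adam profits from sparsity. The usual explanations of its advantage rely on coordinates with different scales. In linear regression, it has even been found to bend away from sparse solutions [Warmuth et al., 2024].

We ask whether Adam, with no pruning or sparsity penalty, can learn a feature of isotropic data from fewer samples than efficient rotation-equivariant methods. We use the standard testbed for feature learning, the Gaussian single-index model. There the benchmark is $d^{k/2}$ samples, where $k$ is the generative exponent [Damian et al., 2024]. To our knowledge, the gradient methods known to go below it were all designed specifically for sparse signals.

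Our results hold for all fixed Adam parameters with $\beta_1^2<\beta_2<1$ and $\epsilon>0$, and for every direction whose effective sparsity $s$ exceeds a constant.

1. We expand the mean update of Adam as a power series. It contains signal terms that are absent for SGD and that grow as the direction becomes sparser (*Section 4*).
2. For every model with $k\ge3$, there is an open set of neuron hyperparameters, independent of the dimension and the direction, for which $\tilde O(ds^{k-2})$ samples suffice. At polylogarithmic sparsity this is $\tilde O(d)$, whatever $k$ is (*Section 5*).
3. We prove a matching lower bound for Adam, and a lower bound of $\tilde\Omega(d^{k-1})$ for SGD and rotated Adam, in the learning-rate range of Ben Arous et al. [2021] (*Sections 6.1–6.2*).
4. For odd $k$ and nonzero entries of comparable size, the support can be read from Adam's weights after only $\tilde O(s^k)$ samples (*Section 6.3*).

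## 2 Related works

**Adam and its mean update.** Let $g_t$ be the negative stochastic gradient at $w_{t-1}$. Starting from $M_0=V_0=0$, Adam [Kingma and Ba, 2015] computes, coordinate by coordinate,

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)g_t, & V_t&=\beta_2V_{t-1}+(1-\beta_2)g_t^2,\\
U_t&=\frac{M_t/(1-\beta_1^t)}{\sqrt{V_t/(1-\beta_2^t)}+\epsilon}, & w_t&=w_{t-1}+\eta U_t .
\end{aligned}
$$

Dereich and Jentzen [2024] introduced the stationary mean of $U_t$, the *Adam vector field*, and showed that it governs small-step Adam in fixed dimension. Dereich et al. [2025] showed that asymmetric noise moves its zeros away from the minimizer. We use the same field, with error bounds that track the dimension. Zhang and Liu [2021] computed the law of the update for Gaussian gradients by splitting the denominator into the numerator's own term and an independent remainder. We use this splitting in Section 4.2. Known advantages of coordinatewise methods concern sparse gradients [Duchi et al., 2011], $\ell_\infty$-smoothness [Xie et al., 2025], implicit bias [Vasudeva et al., 2025] and Boolean parities [Kou et al., 2024].

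**Single-index models.** Online SGD needs about $d^{p-1}$ samples when the information exponent is $p\ge3$ [Ben Arous et al., 2021; Barzilai and Shamir, 2026]. Our reduction to a one-dimensional drift follows the first of these works. Smoothing and weight averaging roughly halve the exponent [Damian et al., 2023; Wei et al., 2026]. Reusing samples, changing the loss or alternating between layers implicitly transforms the label, which can replace $p$ by $k\le p$ [Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024; Joshi et al., 2024; Tsiolis et al., 2025]. These mechanisms are all rotation-equivariant. Adam also transforms the label, but our gain comes from the fact that it transforms each *input coordinate* as well. As in Lee et al. [2024], the neuron must satisfy sign conditions that a random choice meets with positive probability.

**Sparse directions.** Vural and Erdogdu [2024] exploit sparsity by pruning. For $s=o(\sqrt d)$, Chen et al. [2025] prove a statistical query lower bound of $\tilde\Omega(s^k)$ and attain it with weight perturbations tailored to sparse signals. That algorithm uses fewer samples than our Theorem 1 requires. Our subject is what the unmodified optimizer does.

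## 3 Notation and Preliminaries

Let $x\sim\mathcal N(0,I_d)$ and $z=\theta\cdot x$, where $\theta$ is a unit vector. The label $y\in\mathbb R$ is drawn from a fixed conditional law given $z$, called the *channel*. We assume that $\mathbb E\exp(|y|^p)<\infty$ for some $p>0$. Let $\phi$ be the Gaussian density, let $h_j$ be the orthonormal Hermite polynomials, and put $\zeta_j(y)=\mathbb E[h_j(z)\mid y]$, so that $\mathbb E\zeta_j^2\le1$.

The *generative exponent* $k$ is the least $j\ge1$ with $\zeta_j\ne0$. We assume $3\le k<\infty$. Every such value occurs: take $y=\pm1$ with $\mathbb E[y\mid z]=\psi^{(k)}(z)/\phi(z)$, for a small nonnegative smooth bump function $\psi$.

Let $J$ be the largest odd integer not exceeding $k$, and define

$$
\nu=\Big(\sum_i\theta_i^{J+1}\Big)^{1/(J-1)},\qquad s=\nu^{-2},\qquad \sigma=\|\theta\|_{J+1}=\nu^{\frac{J-1}{J+1}} .
$$

We call $s$ the *effective sparsity*. It equals the support size $\|\theta\|_0$ when the nonzero entries have equal magnitude. Jensen's inequality with weights $\theta_i^2$ gives

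$$
\|\theta\|_\infty^{-2}\le s\le\|\theta\|_0,\qquad \sum_i|\theta_i|^k\le\nu^{k-2},\qquad \sum_i|\theta_i|^{n+1}\ge\nu^{n-1}\quad(n\ge J).\tag{1}
$$

We also have $\|\theta\|_\infty\le\sigma\le\sqrt\nu$ and $\sigma^J=\nu^{J-2+2/(J+1)}$.

Write $|w|$ for the Euclidean norm, $\hat w=w/|w|$, $P_w=I-\hat w\hat w^\top$ and $m(w)=\theta\cdot\hat w$. The student is a weight-normalized neuron [Salimans and Kingma, 2016],

$$
f_w(x)=a\tanh\big(\kappa(\hat w\cdot x-b)\big)+c .
$$

Adam trains $w$ on the loss $\frac12(y-f_w(x))^2$ with one fresh sample per step. The initial point $w_0$ is uniform on the sphere of radius $r$. The hyperparameters $(a,b,c,\kappa,r)$ stay fixed. The negative gradient is

$$
G(w;x,y)=R(y,\hat w\cdot x)\frac{P_wx}{|w|},\qquad R(y,u)=\frac{a\kappa\,\big(y-c-a\tanh(\kappa(u-b))\big)}{\cosh^2(\kappa(u-b))},
$$

and in particular

$$
|R(y,u)|+|\partial_uR(y,u)|\le C(1+|y|+|u|)^C.\tag{2}
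$$

Constants may depend on the channel and on all fixed hyperparameters, but never on $d,\theta,\eta,T$. The symbol $\mathcal L$ denotes $(\log d)^C$, with $C$ changing from line to line. A quantity is *negligible* if it decays faster than every power of $d$. An event has *overwhelming* probability if its complement has negligible probability. Limits are taken as $d\to\infty$, uniformly in $\theta$.

Put $p_n=(1-\beta_1)\beta_1^n$ and $q_n=(1-\beta_2)\beta_2^n$. For a sequence $\gamma=(\gamma_0,\gamma_1,\dots)$, define

$$
\|\gamma\|^2=\sum_nq_n\gamma_n^2,\qquad A(\gamma)=\frac{\sum_np_n\gamma_n}{\|\gamma\|+\epsilon}.
$$

**Proposition 1.** *The function $A$ is odd and bounded, and its gradient with respect to $\|\cdot\|$ is bounded and Lipschitz. Moreover,*
$$U_{t,i}=\big(1+O(\beta_2^{t/2})\big)A(g_{t,i},\dots,g_{1,i},0,\dots).$$

*Proof.* The numerator is a linear functional of norm $K=(\sum_n p_n^2/q_n)^{1/2}$, which is finite because $\beta_1^2<\beta_2$. Hence $|A|\le K$. Away from $0$, differentiation bounds the gradient by $2K/\epsilon$ and the Hessian by $5K/\epsilon^2$, and the gradient extends continuously to $0$. Bias correction multiplies $A$ by a factor between $\sqrt{1-\beta_2^t}$ and $1/(1-\beta_1^t)$. $\square$

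### 3.1 Freezing the Exponential Averages

The Adam vector field is
$$H_i(w)=\mathbb E\,A\big(G_i(w;x_0,y_0),G_i(w;x_1,y_1),\dots\big),$$
with independent samples and a frozen $w$. In the actual run, $w$ moves while the averages are being formed. A coordinatewise estimate of the resulting error would lose a factor $\sqrt d$. We avoid this loss by using the oddness of $A$.

**Proposition 2.** *Fix $w_0$, a unit vector $e$, $\eta\le1/d$ and $T\le d^k$. Let $t_0$ be the first time at which $|w_t|<r/2$, and let*
$$N_t=w_t-w_0-\eta\sum_{j<t}H(w_j).$$
*With overwhelming probability, for all $t\le\min(T,t_0)$,*

$$
|e\cdot N_t|\le\mathcal L\,\eta\big(\sqrt T+\eta\sqrt d\,T+\|e\|_1\big).\tag{3}
$$

*Proof.* Let $\ell=\lceil\log^2d\rceil$, and let $\mathcal F_t$ be generated by the first $t$ samples.

*Step 1: the steps are small.* Each sample is independent of the earlier iterates. So, with overwhelming probability, for all $t\le T$ and $j,j'<\min(t,t_0)$,

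$$
|y_t|,\ \|x_t\|_\infty,\ |\hat w_j\cdot x_t|\le\mathcal L,\qquad |(\hat w_j-\hat w_{j'})\cdot x_t|\le\mathcal L|\hat w_j-\hat w_{j'}| .
$$

On this event, for $t\le \min(T,t_0)$, we have $\|g_t\|_\infty,\|U_t\|_\infty\le\mathcal L$ and $|w_t-w_{t-1}|\le\mathcal L\eta\sqrt d$.

*Step 2: comparison with a frozen window.* Let $\ell<t\le\min(T,t_0)$ and $\bar w=w_{t-\ell}$. For $0\le n<\ell$, put

$$
X_n=P_{\bar w}x_{t-n},\qquad r_n=R(y_{t-n},\hat{\bar w}\cdot x_{t-n})/|\bar w| .
$$

Let $\gamma^i=(r_0X_{0,i},\dots,r_{\ell-1}X_{\ell-1,i},0,\dots)$ and $\bar U_{t,i}=A(\gamma^i)$. By Step 1 and (2),

$$
g_{t-n}=(r_n+\delta_n)X_n+E_n,\qquad |\delta_n|\le\mathcal L\eta\sqrt d,\qquad |E_n|\le\mathcal L\eta\sqrt d .
$$

Here the scalar $\delta_n$ is the change in $R/|w|$. The vector $E_n$ comes from the change of projection, $(P_w-P_{\bar w})x=(\hat{\bar w}\cdot x)\hat{\bar w}-(\hat w\cdot x)\hat w$.

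Older gradients and the bias correction contribute negligibly to $U_t$. Taylor's formula therefore gives, up to a negligible term,

$$
e\cdot(U_t-\bar U_t)=\sum_{n<\ell}\delta_nZ_n+\sum_{n<\ell}\sum_ie_i\,\partial_nA(\gamma^i)E_{n,i}+O(\mathcal L\eta^2d\|e\|_1),
$$

where $Z_n=\sum_ie_i\,\partial_nA(\gamma^i)X_{n,i}$. The second term is at most $\mathcal L\eta\sqrt d$ by Cauchy–Schwarz. So is the third, because $\eta d\le1$.

*Step 3: cancellation across coordinates.* We claim that, given $\mathcal F_{t-\ell}$ with $|\bar w|\ge r/2$, the bounds $|e\cdot\bar U_t|\le\mathcal L$ and $|Z_n|\le\mathcal L$ hold with overwhelming probability.

Condition further on the labels in the window and on the projections of its inputs onto $\operatorname{span}(\theta,\bar w)$. This fixes the $r_n$. The matrix $X$ with rows $X_n$ becomes $X'+X''$, where $X'$ is fixed and $X''$ is centered Gaussian with covariance at most the identity. With overwhelming probability, $|r_n|\le\mathcal L$ and $\|X'\|_F\le\mathcal L$.

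In $Z_n$, clip the last factor $X_{n,i}$ symmetrically at a level $\mathcal L$. With overwhelming probability this changes nothing. Now both $e\cdot\bar U_t$ and $Z_n$ have the form $\sum_ie_iF(X_{\cdot,i})$, with $F$ odd and $\mathcal L$-Lipschitz. Since $|e|=1$, such a sum is $\mathcal L$-Lipschitz in the Frobenius norm. At $X''$ it has mean zero, so Gaussian concentration bounds it by $\mathcal L$. Adding $X'$ changes it by at most $\mathcal L$. This proves the claim.

It follows that $|e\cdot(U_t-\bar U_t)|\le\mathcal L\eta\sqrt d$, up to a negligible term.

*Step 4: summation.* When $|\bar w|\ge r/2$, the conditional mean of $e\cdot\bar U_t$ given $\mathcal F_{t-\ell}$ differs negligibly from $e\cdot H(\bar w)$. Its conditional second moment is $O(d)$, so truncation at $\mathcal L$ also changes the mean negligibly. Set the variable to zero when $|\bar w|<r/2$.

The truncated and centered variables are martingale differences along each residue class of $t$ modulo $\ell$. By Azuma's inequality, all their partial sums are at most $\mathcal L\sqrt T$ with overwhelming probability. Finally, the first $\ell$ updates and the shift of the index of $H$ leave $O(\ell)$ terms, each at most $\mathcal L\|e\|_1$. $\square$

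## 4 The Mean Update

### 4.1 A Power Series

Fix $w$ and $i$. Write $u=\hat w\cdot x$ and $(P_wx)_i=\sqrt{1-\hat w_i^2}\,\xi$. The variables $u$ and $\xi$ are independent standard Gaussians, whose correlations with $z$ are $m=m(w)$ and $\tau_i$. Hence

$$
H_i(w)=\Phi(m,\tau_i,\alpha_i),\qquad \tau_i=\frac{\theta_i-m\hat w_i}{\sqrt{1-\hat w_i^2}},\qquad \alpha_i=\frac{\sqrt{1-\hat w_i^2}}{|w|}.\tag{4}
$$

Here $\Phi(m,\tau,\alpha)=\mathbb EA(\gamma)$ with $\gamma_n=\alpha R(y_n,u_n)\xi_n$, for independent triples with correlations $(m,\tau)$. This function does not depend on $d$.

Let $\mathbb E_0$ denote expectation when $y,u,\xi$ are independent. The Hermite generating function gives
$$\mathbb E[h_l(u)h_j(\xi)\mid z]=\binom{l+j}{j}^{1/2}m^l\tau^jh_{l+j}(z).$$
As in Damian et al. [2024], the density of one triple relative to the independent law is therefore

$$
D_{m,\tau}(y,u,\xi)=1+\sum_{l+j\ge k}\binom{l+j}{j}^{1/2}m^l\tau^j\,\zeta_{l+j}(y)h_l(u)h_j(\xi).
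$$

For complex $(m,\tau)$ in the unit ball this is a holomorphic $L^2$-valued function, with $\mathbb E_0D=1$ and $\mathbb E_0|D|^2\le(1-|m|^2-|\tau|^2)^{-1}$.

Let $A_\ell=A(\gamma_0,\dots,\gamma_{\ell-1},0,\dots)$ and $\Phi^{(\ell)}=\mathbb E_0[A_\ell\prod_{n<\ell}D_{m,\tau}(y_n,u_n,\xi_n)]$. Since $A$ is Lipschitz, Cauchy–Schwarz gives

$$
|\Phi^{(\ell+1)}-\Phi^{(\ell)}|=\Big|\mathbb E_0\Big[(A_{\ell+1}-A_\ell)\prod_{n\le\ell}D_{m,\tau}(y_n,u_n,\xi_n)\Big]\Big|\le\frac{C\alpha\,\beta_2^{\ell/2}}{(1-|m|^2-|\tau|^2)^{(\ell+1)/2}} .
$$

This is summable, uniformly on $|m|,|\tau|\le\rho:=\frac12\sqrt{1-\beta_2}$. Thus $\Phi$ is holomorphic there and continuous in the other parameters. Negating every $\xi_n$ shows that $\Phi$ is odd in $\tau$. Its constant term is therefore zero, and the product of densities has no other term of degree below $k$. Cauchy's estimates now give the following.

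**Proposition 3.** *For $|m|,|\tau|<\rho$ and $0<\alpha\le2/r$,*

$$
\Phi(m,\tau,\alpha)=\sum_{j\text{ odd},\ l+j\ge k}\Phi_{l,j}(\alpha)\,m^l\tau^j,\qquad|\Phi_{l,j}(\alpha)|\le C\rho^{-l-j}.
$$

*The coefficients are continuous in $(\alpha,a,b,c,\kappa)$.*

Write $\lambda_j=\Phi_{k-j,j}$ for odd $j\le k$. A term of degree $k$ takes a nonconstant term from exactly one density factor, say the $n$-th. The other summands in the numerator of $A$ then average to zero, by the symmetry of their own $\xi$. Since $\sum_np_nq_n^{-1/2}<\infty$, dominated convergence gives

$$
\lambda_j=\binom kj^{1/2}\sum_{n\ge0}p_n\,\mathbb E_0\Big[\frac{\gamma_n}{\|\gamma\|+\epsilon}\,\zeta_k(y_n)h_{k-j}(u_n)h_j(\xi_n)\Big].\tag{5}
$$

If the denominator in (5) were absent, or independent of the $n$-th sample, the expectation would contain the factor $\mathbb E[\xi h_j(\xi)]$, which vanishes for $j\ge3$. Only $\lambda_1m^{k-1}\tau$ would survive, and this term is tiny at initialization, where $|m|\approx d^{-1/2}$. The other terms trade powers of $m$ for powers of $\tau_i\approx\theta_i$, which is much larger on the support of a sparse vector.

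### 4.2 Signs of the Coefficients

Terms of opposite signs could cancel and trap the iterates. We call $(a,b,c,\kappa,r)$ *admissible* if both of the following hold.

* **(A1)** $\lambda_j(1/r)>0$ for every odd $j\le k$.
* **(A2)** Either every $\Phi_{0,j}$ vanishes near $\alpha=1/r$, or there is an $n_0$ such that $\Phi_{0,n_0}(1/r)\neq0$ and every $\Phi_{0,j}$ with $j<n_0$ vanishes near $1/r$.

For odd $k$, (A2) follows from (A1) with $n_0=k$.

**Proposition 4.** *For every channel and every $(\beta_1,\beta_2,\epsilon)$, the admissible hyperparameters contain a nonempty open set.*

*Proof.* Let $F(c)=\mathbb E[\zeta_k(y)\mathbf 1\{y\le c\}]$. This function is right-continuous, tends to $0$ at $\pm\infty$, and is not identically zero. If $F(c-1)+F(c+1)$ vanished outside a countable set, it would vanish everywhere. Then $|F|$ would be periodic, and hence zero. So we can fix $c$ such that $F(c-1)+F(c+1)\ne0$ and neither of $c\pm1$ is an atom of $y$.

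Take $a=\pm1$ and $\alpha=r=1$, and let $\kappa\to\infty$. In the $n$-th term of (5), write $\|\gamma\|^2=q_n\gamma_n^2+V$, where $V$ is independent of the $n$-th sample. Integration over $u_l$ gives $\mathbb E_0|\gamma_l|^{1/2}=O(\kappa^{-1/2})$. Hence
$$\mathbb E_0V^{1/4}\le\sum_lq_l^{1/4}\,\mathbb E_0|\gamma_l|^{1/2}\to0 .$$

Substitute $u_n=b+\omega t$, with $\omega=(\log\kappa)/(2\kappa)$. Then $\kappa/\cosh^2(\kappa\omega t)$ lies between $\kappa^{1-|t|}$ and $4\kappa^{1-|t|}$, and $\tanh(\kappa\omega t)\to\operatorname{sgn}t$. For $t\notin\{0,\pm1\}$, it follows that, in probability,

$$
\frac{\gamma_n}{\|\gamma\|+\epsilon}\to q_n^{-1/2}\,a\operatorname{sgn}(y_n-c-a\operatorname{sgn}t)\operatorname{sgn}(\xi_n)\,\mathbf 1\{|t|<1\}.
$$

Uniformly in large $\kappa$, the ratio is bounded by $q_n^{-1/2}$ for $|t|\le1$, and by a constant times $e^{-|t|}(1+|y_n|)|\xi_n|$ for $|t|>1$. Dominated convergence yields

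$$
\frac{\lambda_j}{\omega}\to-2a\big(F(c-1)+F(c+1)\big)\Big(\sum_n\frac{p_n}{\sqrt{q_n}}\Big)\binom kj^{1/2}\phi(b)\,h_{k-j}(b)\,\mathbb E[h_j(\xi)\operatorname{sgn}\xi].
$$

The last factor equals $2\phi(0)h_{j-1}(0)/\sqrt j$, which has sign $(-1)^{(j-1)/2}$. For small $b>0$, the factor $h_{k-j}(b)$ has sign $(-1)^{\lfloor(k-j)/2\rfloor}$. Their product has sign $(-1)^{\lfloor(k-1)/2\rfloor}$, *the same for every $j$*. One of the two choices of $a$ therefore makes all the limits positive. So (A1) holds for some finite $\kappa$, and by continuity it holds on an open set $\mathcal O$ of hyperparameters.

If every $\Phi_{0,j}(1/r)$ vanishes on $\mathcal O$, then (A2) holds on $\mathcal O$. Otherwise, let $n_0$ be the least index whose coefficient is not identically zero on $\mathcal O$. Then (A2) holds on the open subset where this coefficient is nonzero. $\square$

Hyperparameters drawn from any fixed positive density are thus admissible with a positive probability that does not depend on $d$ or $\theta$.

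### 4.3 Summing over Coordinates

For an admissible neuron, set $\chi=1$ if $k$ is even and the second alternative of (A2) holds. Otherwise set $\chi=0$ and omit all terms that carry $\chi$.

When $\chi=1$, we may assume $\Phi_{0,n_0}(1/r)>0$. Indeed, negating $\theta$ and reflecting the channel leaves the data unchanged and multiplies $\Phi_{l,j}$ by $(-1)^{l+j}$. This fixes every $\lambda_j$ and flips $\Phi_{0,n_0}$. Define

$$
B(m)=|m|^{k-1}+|m|^{k-J}\nu^{J-1},\qquad \tilde B(m)=B(m)+\chi\nu^{n_0-1}.
$$

For both parities of $k$, we have $B(m)\ge|m|\nu^{k-2}$.

**Proposition 5.** *Suppose that $|w|\ge r/2$ and that $|m|,\|\hat w\|_\infty,\|\theta\|_\infty\le\rho/4$.*

*(a) For any neuron,*
$$|\theta\cdot H(w)|\le C(|m|+\nu)^{k-1},\qquad |H(w)|\le C\big(|m|^{k-1}+|m|^{k-J}\sigma^J+\sigma^{k+1}\big).$$

*(b) For an admissible neuron there is $c_0>0$ with the following property. For each $\iota>0$ there are $\delta_0,C_\iota>0$ such that, if $m>0$ and $m,\|\hat w\|_\infty,\|\theta\|_\infty,\big||w|-r\big|\le\delta_0$, then*

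$$
\theta\cdot H(w)\ge c_0\tilde B(m),\qquad |P_\theta H(w)|\le\iota\,m^{k-1}+C_\iota\big(m^{k-J}\sigma^J+\chi\sigma^{k+1}\big).
$$

*Proof.* Let $\tilde\theta_i=\theta_i/\sqrt{1-\hat w_i^2}$. Both $\tilde\theta_i$ and $\tau_i$ have modulus at most $\rho/2$. In that range, $|\partial_\tau\Phi|\le C(|m|+|\tau|)^{k-1}$. So replacing $\tau_i$ by $\tilde\theta_i$ in (4) produces an error $E_i$ with
$$|E_i|\le C|m||\hat w_i|(|m|+|\theta_i|)^{k-1}.$$
By (1) and Cauchy–Schwarz,

$$
|\theta\cdot E|\le C\big(|m|+\|\hat w\|_\infty\big)B(m),\qquad |E|\le C\big(|m|^k+|m|\sigma^{k-1}\big)\le C\big(|m|^k+|m|^{k-J}\sigma^J\big).\tag{6}
$$

Put $W_i=|m|^{k-1}|\theta_i|+|m|^{k-J}|\theta_i|^J$. Then $\sum_i|\theta_i|W_i=B(m)$ and $|W|\le|m|^{k-1}+|m|^{k-J}\sigma^J$.

A monomial in Proposition 3 with $l\ge k-J$ satisfies
$$|m^l\tau^j|\le\max(|m|,|\tau|)^{l+j-k}\big(|m|^{k-1}|\tau|+|m|^{k-J}|\tau|^J\big),$$
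as one sees by factoring out $|m|^{k-J}|\tau|$. Monomials with $l<k-J$ occur only for even $k$, and they sum to $\Phi(0,\tau,\alpha)=O(|\tau|^{k+1})$. Therefore

$$
H_i=\sum_{j\le k\text{ odd}}\lambda_j(\alpha_i)m^{k-j}\tilde\theta_i^{\,j}+\mathbf 1_{\{k\text{ even}\}}\Phi(0,\tilde\theta_i,\alpha_i)+O\big((|m|+|\theta_i|)W_i\big)+E_i.\tag{7}
$$

For (a), the first sum in (7) is $O(W_i)$. For even $k$, the second term contributes to $\theta\cdot H$ at most
$$C\sigma^{k+2}=C\nu^{k-4/k}\le C\nu^{k-1},$$
and it contributes at most $C\sigma^{k+1}$ to $|H|$. Together with (6), this gives both bounds.

For (b), take $\delta_0$ small, so that every $\alpha_i$ is close to $1/r$. Multiply (7) by $\theta_i$ and sum over $i$. By (A1), every term of the first sum becomes nonnegative, and those with $j=1$ and $j=J$ give at least a constant times $B(m)$. By (A2) and (1), the second term gives at least a constant times $\chi\nu^{n_0-1}$. The rest is $O(\delta_0)B(m)$. This proves the first inequality.

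For the second inequality, subtract $\lambda_1(1/r)m^{k-1}\theta$ from $H$. What remains of the term $j=1$ is an arbitrarily small multiple of $m^{k-1}|\theta_i|$ when $\delta_0$ is small. For $3\le j\le J$ and any $\iota'\in(0,1)$,
$$m^{k-j}|\theta_i|^j\le\iota'm^{k-1}|\theta_i|+(\iota')^{-k}m^{k-J}|\theta_i|^J,$$
according to whether or not $|\theta_i|\le\iota'm$. The second term of (7) has norm at most $C\chi\sigma^{k+1}$. The last two are controlled by the bound on $|W|$ and by (6). Choosing $\iota'$ and $\delta_0$ small completes the proof. $\square$

## 5 Recovering the Direction

Fix an admissible neuron, with the sign convention of Section 4.3. Let $S\in[s,d]$ be an upper bound on the effective sparsity, and set

$$
\eta=\frac{1}{d\,S^{(k-2)/2}\log^{C_1}d},\qquad T=\big\lceil d\,S^{k-2}\log^{C_1+2}d\big\rceil.\tag{8}
$$

Then $\eta T\ge\nu^{2-k}\log^2d$, $\eta^2dT\le2\log^{2-C_1}d$ and $\eta d\le\log^{-C_1}d$. The factor $\mathcal L$ in (3) does not depend on $C_1$. Take $C_1$ large, and apply Proposition 2 to $\theta$ and to the $d$ coordinate vectors. With overwhelming probability, for all $t\le\min(T,t_0)$,

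$$
|\theta\cdot N_t|\le d^{-1/2}\log^{-2}d,\qquad |N_t|\le\log^{-2}d.\tag{9}
$$

With probability $1/2-o(1)$, the initialization satisfies
$$Y_0:=\theta\cdot w_0\ge d^{-1/2}\log^{-1}d,\qquad Y_0+\|w_0\|_\infty\le\mathcal L/\sqrt d .$$
On these events the rest of the argument is deterministic.

Fix $\iota>0$. Choose $\delta\le\frac12\min(1,r)$ so small that the smallness conditions of Proposition 5(b) hold whenever $|w-w_0|\le\delta$ and $s,d$ are large. Let $t_*$ be the first time at which $|w_t-w_0|>\delta$, and put $t_1=\min(t_*,T)$. Note that $t_1\le t_0$. Define

$$
Y_t=Y_0+\eta\sum_{j<t}\theta\cdot H(w_j).
$$

By (9), $|\theta\cdot w_t-Y_t|\le Y_0/2$ for $t\le t_1$.

Suppose that $t<t_1$ and $Y_t\ge Y_0$. Then $m(w_t)$ is positive and within constant factors of $Y_t$. Proposition 5 gives

$$
C^{-1}\eta\tilde B(Y_t)\le Y_{t+1}-Y_t\le C\eta\le Y_t .
$$

By induction, this holds for every $t<t_1$. Adam's updates are bounded, so $|w_{t_1}-w_0|\le\delta+C\eta\sqrt d$, and hence $Y_{t_1}\le2\delta$. Since $Y_t\le Y_{t+1}\le2Y_t$, sums can be compared with integrals. For $0\le l\le k$,

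$$
\eta\sum_{t<t_1}m(w_t)^l\le C\int_{Y_0}^{2\delta}\frac{v^l}{\tilde B(v)}\,dv,\tag{10}
$$

where $C$ does not depend on $\iota$ or $\delta$.

*The escape time.* Take $l=0$ in (10) and use $\tilde B(v)\ge v\nu^{k-2}$. This gives $\eta t_1\le C\nu^{2-k}\log d<\eta T$. Hence $t_1=t_*<T$.

*The direction of escape.* Three further uses of (10) give

$$
\begin{aligned}
\eta\sum_{t<t_*}m(w_t)^{k-1}&\le C\delta,\\
\sigma^J\eta\sum_{t<t_*}m(w_t)^{k-J}&\le C\sigma^J\int_0^\infty\frac{dv}{v^{J-1}+\nu^{J-1}}\le C\nu^{2/(J+1)},\\
\chi\sigma^{k+1}\eta t_*&\le C\chi\sigma^{k+1}\int_0^1\frac{dv}{v\nu^{k-2}+\nu^{n_0-1}}=C\chi\sigma\log\big(1+\nu^{k-1-n_0}\big).
\end{aligned}
$$

The last line uses $\sigma^k=\nu^{k-2}$, which holds for even $k$. The last two bounds tend to zero with $\nu$. So, once $s$ exceeds a constant $s_0$, Proposition 5(b) and (9) give

$$
\big|w_{t_*}-w_0-(Y_{t_*}-Y_0)\theta\big|\le C\iota\delta .
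$$

Since $Y_{t_*}\ge Y_0$ and $|w_{t_*}-w_0|=\delta+o(1)$, it follows that $|w_{t_*}-w_0-\delta\theta|\le3C\iota\delta$. After rescaling $\iota$, and using $|w_{t_*}|\le2r$, we have proved the main result.

**Theorem 1.** *Fix a channel with generative exponent $k\ge3$, an admissible neuron and an accuracy $\iota\in(0,\frac12)$. There are constants $\delta,s_0,C_1>0$ such that the following holds whenever $s_0\le s\le S\le d$. Run Adam with the parameters (8). With probability at least $1/2-o(1)$, the first time $t_*$ at which $|w_t-w_0|>\delta$ satisfies*

$$
t_*\le T=\tilde O(dS^{k-2}),\qquad|m(w_{t_*})|\ge\frac{\delta}{4r},\qquad\min_{\pm}\Big|\frac{w_{t_*}-w_0}{\delta}\pm\theta\Big|\le\iota .
$$

Thus the weight reaches a constant overlap with $\theta$, and its displacement estimates $\pm\theta$ to any prescribed accuracy. The factor $1/2$ comes only from the sign of $\theta\cdot w_0$. Among a fixed number $n$ of independent initializations trained on the same samples, at least one succeeds with probability at least $1-2^{-n}-o(1)$.

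## 6 What determines the number of samples?

### 6.1 Can Adam do with fewer samples?

We consider learning rates

$$
\eta\le\min\big(d^{-1},(dT)^{-1/2}\big).\tag{11}
$$

For $T\ge d$, this is, up to a constant, the range in the lower bound of Ben Arous et al. [2021, Theorem 1.4]. It includes the choice (8).

Suppose that $T\le ds^{k-2}\log^{-C_2}d$, and that $s$ is large enough to ensure $\|\theta\|_\infty\le\rho/4$. Then $\eta T\le\nu^{2-k}\log^{-C_2/2}d$.

Apply Proposition 2 to $\theta$, to $\hat w_0$ and to the coordinate vectors. With probability $1-o(1)$, all the resulting errors $|e\cdot N_t|$, as well as $|\theta\cdot w_0|$ and $\|w_0\|_\infty$, are at most $\mathcal L_0/\sqrt d$. Here $\mathcal L_0$ is a fixed power of $\log d$. Put

$$
\bar m=\frac{\nu}{\log d}+\frac{\mathcal L_0\log d}{\sqrt d}.
$$

Then $\bar m\to0$, and $\bar m\le\mathcal L\nu$ because $\nu\ge d^{-1/2}$.

Let $t_2$ be the first time at which $|m(w_t)|>\bar m$, or $\|\hat w_t\|_\infty>\rho/4$, or $|w_t|<r/2$. Before $t_2$, Proposition 5(a) gives
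$$|\theta\cdot H|\le\mathcal L\nu^{k-1},\qquad |H|\le\mathcal L\nu^{k-2},$$
where we used $\sigma^J\le\nu^{J-2}$ and $\sigma^{k+1}\le\nu^{J-1}\le\nu^{k-2}$.

Take $C_2$ large. Up to time $\min(t_2,T)$, the accumulated drift then has norm at most $\log^{-2}d$, and its $\theta$-component is at most $\nu\log^{-2}d$. Consequently, for $t\le\min(t_2,T)$,
$$|w_t|\ge\hat w_0\cdot w_t\ge r-o(1),\qquad\|w_t\|_\infty=o(1),\qquad|\theta\cdot w_t|=o(\bar m).$$
None of the three stopping conditions can hold, so $t_2>T$. We have proved the following.

**Theorem 2.** *For any neuron, admissible or not, there are constants $s_0,C_2$ with the following property. If $s\ge s_0$, $T\le ds^{k-2}\log^{-C_2}d$ and (11) holds, then Adam satisfies $\max_{t\le T}|m(w_t)|\to0$ in probability.*

### 6.2 What happens without the basis?

The proof of Theorem 2 uses only Propositions 2, 3 and 5(a). These use $R$ only through (2), and they do not need $A$ itself to be bounded. They therefore also apply to SGD with momentum, for which $A(\gamma)=\sum_np_n\gamma_n$, with any activation, loss and label transformation that satisfy (2).

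SGD is rotation-equivariant, so the law of its overlap does not depend on $\theta$. We may thus take $\theta$ flat, with $s=d$. Running Adam in a uniformly random basis amounts to drawing $\theta$ uniformly from the sphere. In that case (1) gives $s\ge d/(C\log d)$ with probability $1-o(1)$.

**Corollary 1.** *There is a constant $C$ such that the following holds for every $\theta$. If $T\le d^{k-1}\log^{-C}d$ and (11) holds, then $\max_{t\le T}|m(w_t)|\to0$ in probability, both for Adam in a uniformly random basis and for momentum SGD with any $R$ satisfying (2).*

The coordinate system is therefore worth a factor $(d/s)^{k-2}$, up to logarithms.

The comparison extends beyond SGD. Suppose that any rotation-equivariant algorithm matched Theorem 1 at a single direction with $s\le d^{1/2-\varepsilon}$. It would then recover *every* direction from $\tilde O(d^{k/2-\varepsilon(k-2)})$ samples. This is below the $d^{k/2}$ threshold that Damian et al. [2024] establish for statistical query and low-degree algorithms. Unlike Corollary 1, this barrier is proved only in those models and is conjectural for general polynomial-time algorithms.

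### 6.3 When does the support become visible?

For odd $k$, the term $\lambda_k\theta_i^k$ in (7) acts even at zero overlap. It marks the support before the weight has turned toward $\theta$.

**Corollary 2.** *Let $k$ be odd and $\lambda_k(1/r)\ne0$. There are constants $\tau_0,C>0$ with the following property. Suppose that every nonzero entry of $\theta$ has magnitude in $[\theta_{\min},\tau_0]$, where $\theta_{\min}\ge d^{-1/3}$. Run Adam with $\eta\le d^{-k-1}$ for $T=\lceil\theta_{\min}^{-2k}\log^Cd\rceil$ steps. With probability $1-o(1)$, the $\|\theta\|_0$ entries of $w_T-w_0$ that are largest in magnitude are exactly those on the support of $\theta$, and they have the signs of $\lambda_k(1/r)\theta$.*

*Proof.* The updates are bounded and $T\le d^k$, so $|w_t-w_0|\le C\eta\sqrt d\,T\le Cd^{-1/2}$. Hence, with probability $1-o(1)$, throughout the run we have $|m|,\|\hat w\|_\infty\le\mathcal L/\sqrt d=o(\theta_{\min})$ and $\alpha_i=1/r+o(1)$.

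By (7), on the support,
$$H_i=\lambda_k(1/r)\,\theta_i^k\,\big(1+O(\tau_0)+o(1)\big).$$
Off the support, $H_i=E_i=o(\theta_{\min}^k)$. Proposition 2, applied to the coordinate vectors, gives $\|N_T\|_\infty\le\mathcal L\eta\sqrt T$. This is $o(\eta T\theta_{\min}^k)$ when $C$ is large. $\square$

When the nonzero entries are $\pm s^{-1/2}$, this identifies $\pm\theta$ exactly from $\tilde O(s^k)$ samples. For $s=o(\sqrt d)$, that is the order of the statistical query lower bound of Chen et al. [2025].

## 7 Concluding Remark

We have shown that Adam's dependence on the coordinate system is a statistical resource, even for isotropic data. For admissible neurons and learning rates in the range (11), its sample complexity on a single-index model is $\tilde\Theta(ds^{k-2})$. This interpolates between nearly linear for sparse directions and $d^{k-1}$ for dense ones.

*Implications.* **Preconditioner approximations.** Adam is often analyzed by treating $V_t$ as deterministic, or as independent of the gradients in the numerator. By (5), either simplification removes every $\lambda_j$ with $j\ge3$, and these coefficients are responsible for the gain. **Scope.** Our results concern one neuron, batch size one and $s\ge s_0$. The admissible set depends on the channel, and the part of it that we exhibit has a large gain $\kappa$. We do not claim that the constants are small at default hyperparameters. Larger learning rates, large batches, interacting neurons and multi-index targets are not covered.
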